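\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bbP}{{\mathbb{P}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\calD}{{\mathcal{D}}}
\newcommand{\calX}{{\mathcal{X}}}

\begin{document}
\title{A Short Proof of the Regret Difference Bounds\\for Local Optimizers of Acquisition Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Regret Difference Bounds}
\institute{}
\maketitle

\begin{abstract}
Bayesian optimization chooses each query by maximizing an acquisition function, often with a local method restarted from several random points.
Kim and Choi bounded the probability that the instantaneous regret of such a query differs much from that of the global maximizer.
Their argument uses nine lemmas, two applications of Markov's inequality, and a union bound.
In this paper we prove both of their theorems, with the same constants and over the whole range of parameters, in one paragraph that uses none of these tools.
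The same paragraph yields the best possible bound in terms of their parameters, and improves their failure probability from $\delta$ to $\delta^2/4$.
A one-dimensional GP-UCB example attains the best possible bound.
\end{abstract}

\section{Introduction}

Bayesian optimization looks for a minimizer $\bx^\dagger$ of a costly black-box function $f$ on a compact set $\calX \subset \bbR^d$.
Each round fits a surrogate model to the data and queries $f$ where an acquisition function, such as PI~\cite{Kushner}, EI~\cite{Mockus}, or GP-UCB~\cite{Srinivas}, is largest.
This inner problem is generally not concave, so a local method may return a point other than the intended query.

Wilson et al.~\cite{Wilson} studied gradient-based and greedy methods for the inner problem.
Kim and Choi~\cite{KimChoi} asked how much the regret of one round changes when the problem is solved locally, and answered with two theorems, for one start and for $N$ starts.
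More recently, H.~Kim, Liu, and Chen~\cite{KimLiuChen} bounded the cumulative regret under inexact maximization.
Their results concern a different quantity and assume that $f$ lies in a reproducing kernel Hilbert space.
We know of no earlier proof of the two theorems of~\cite{KimChoi} other than the original one.

That proof writes the regret difference as a distance times a slope and bounds the tail of each factor.
We show that neither tail bound is needed.
Whenever the bad event can occur at all, the failure probability allowed by the theorems is already at least the probability that every run misses the global maximizer.
Our contributions are as follows:
\begin{itemize}
\item One short proof covers both theorems of~\cite{KimChoi}, which are restated as Theorems~\ref{thm:first} and~\ref{thm:second};
\item The proof gives a stronger bound, recorded in Corollary~\ref{cor:sharp};
\item An example shows that the stronger bound cannot be improved.
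\end{itemize}

\section{Background}

This section fixes the setting and notation, which are taken from~\cite{KimChoi}, and describes the probability model for the local runs.

\subsection{Bayesian Optimization}

The objective $f$ is $M$-Lipschitz and $\gamma = \max_{\bx, \bx' \in \calX} \|\bx - \bx'\|_2$ is the diameter of $\calX$. Hence
\begin{equation}
|f(\bx) - f(\bx')| \leq M\gamma \qquad \text{for all } \bx, \bx' \in \calX.
\label{eqn:range}
\end{equation}
Fix a round $t$ and the data $\calD_{t-1}$ gathered before it, and write $a(\bx) = a(\bx | \calD_{t-1})$ for the acquisition function.
Three choices of the next query are compared.

\begin{definition}[Global optimizer]
\label{def:global}
The global optimizer $\bx_{t,g}$ is the maximizer of $a$ over $\calX$.
If there are several, one of them is fixed.
\end{definition}

\begin{definition}[Local optimizer]
A local optimizer $\bx_{t,l} \in \calX$ is the output of one run of a local method on $a$ from a random initial point.
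We set $\beta_g = \bbP(\bx_{t,l} = \bx_{t,g})$.
\end{definition}

\begin{definition}[Multi-started local optimizer]
\label{def:multi}
Among the outputs of $N \geq 1$ independent such runs, the multi-started local optimizer $\bx_{t,m}$ is the one with the largest value of $a$.
If $\bx_{t,g}$ is one of several tied outputs, it is the one selected.
\end{definition}

\begin{definition}[Instantaneous regret and regret difference]
For $s \in \{g, l, m\}$, the instantaneous regret is $r_{t,s} = f(\bx_{t,s}) - f(\bx^\dagger)$.
For $s \in \{l, m\}$, the regret difference is
\[
|r_{t,g} - r_{t,s}| = |f(\bx_{t,g}) - f(\bx_{t,s})|.
\]
\end{definition}

\subsection{Maximization of Acquisition Functions}
\label{subsec:max}

The experiments of~\cite{KimChoi} use DIRECT as the global method and L-BFGS-B as the local one.
The choice of methods plays no role below, and all probabilities are over the local runs.
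The fact that $N$ independent trials all miss a target of probability $\beta$ with probability $(1-\beta)^N$ has been used in random search at least since Brooks~\cite{Brooks}.
Treating local runs as such trials is also classical; see Boender and Rinnooy Kan~\cite{Boender}.

The only feature of the selection rule that we use is that \emph{if some run returns $\bx_{t,g}$, then $\bx_{t,m} = \bx_{t,g}$}, and it is enough that this hold almost surely.
It is automatic if $N = 1$ or if $\bx_{t,g}$ is the unique maximizer of $a$.
Kim and Choi do not discuss ties, and they treat the output of their global method as the true maximizer.
Definitions~\ref{def:global} and~\ref{def:multi} make this reading explicit.
Their analysis relies on exactly the same feature: for independent runs, it is equivalent to the identity $\bbP(\bx_{t,m} \neq \bx_{t,g}) = (1-\beta_g)^N$ in their Lemma~9.
Section~\ref{sec:example} shows that the theorem for $N$ starts is false without it.

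\section{Performance Analysis}

We state the two theorems, prove them together, and then extract the stronger bound.

\subsection{Main Theorems}

\begin{theorem}[Kim and Choi]
\label{thm:first}
Let $\epsilon_1, \epsilon_2 > 0$ and $\epsilon_l = \epsilon_1 \epsilon_2$, and suppose that
$\delta_l = \frac{\gamma}{\epsilon_1}(1 - \beta_g) + \frac{M}{\epsilon_2} < 1$. Then
\[
\bbP\big( |r_{t,g} - r_{t,l}| < \epsilon_l \big) \geq 1 - \delta_l.
\]
\end{theorem}

\begin{theorem}[Kim and Choi]
\label{thm:second}
Let $\epsilon_2, \epsilon_3 > 0$ and $\epsilon_m = \epsilon_2 \epsilon_3$, and suppose that
$\delta_m = \frac{\gamma}{\epsilon_3}(1 - \beta_g)^N + \frac{M}{\epsilon_2} < 1$. Then
\[
\bbP\big( |r_{t,g} - r_{t,m}| < \epsilon_m \big) \geq 1 - \delta_m.
\]
\end{theorem}

The two terms of $\delta_m$ suggest two independent ways to fail, but there is only one: all runs miss $\bx_{t,g}$.
The second term serves only to force $\epsilon_2 > M$.
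Once that holds, failure is impossible unless the coefficient $\gamma/\epsilon_3$ of the first term is at least one.

\subsection{Proof of Theorems~\ref{thm:first} and~\ref{thm:second}}

\begin{proof}
Let $B$ be the event $|f(\bx_{t,g}) - f(\bx_{t,m})| \geq \epsilon_2 \epsilon_3$.
We must show that $\bbP(B) \leq \delta_m$, so we may assume that $B$ is nonempty.
Then \eqref{eqn:range} and $M/\epsilon_2 \leq \delta_m < 1$ give
\[
\epsilon_2 \epsilon_3 \leq M\gamma \leq \epsilon_2 \gamma,
\qquad \text{so} \qquad \gamma/\epsilon_3 \geq 1.
\]
On $B$ no run returns $\bx_{t,g}$, since that point would be selected and the regret difference would be zero.
The runs are independent, so
\[
\bbP(B) \leq (1 - \beta_g)^N \leq \frac{\gamma}{\epsilon_3}(1 - \beta_g)^N \leq \delta_m.
\]
This proves Theorem~\ref{thm:second}.
Theorem~\ref{thm:first} is the case $N = 1$, $\epsilon_3 = \epsilon_1$.
\qed
\end{proof}

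For comparison, Lemmas~1--6 of~\cite{KimChoi} concern the regularity of kernels and acquisition functions, and the number and reachability of local maxima.
The proof above needs no regularity of $a$, allows infinitely many local maxima, and allows $\beta_g = 0$.
Even with those six lemmas removed, the original argument applies Markov's inequality to a distance (Lemma~7 and Corollary~1 there), applies it again to a difference quotient (Lemma~8), and joins the two estimates by a union bound.
The quotient also needs a convention when the two optimizers coincide.
All of these steps disappear.
The one probabilistic step that remains, the product over independent runs, is common to both proofs.

\subsection{On the Optimal Bound}

The same two observations give more if they are not weakened to fit $\delta_m$.

\begin{corollary}
\label{cor:sharp}
For every $\epsilon > 0$,
\begin{equation}
\bbP\big( |r_{t,g} - r_{t,m}| \geq \epsilon \big) \leq
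\begin{cases}
(1 - \beta_g)^N & \text{if } \epsilon \leq M\gamma,\\
0 & \text{if } \epsilon > M\gamma.
\end{cases}
\label{eqn:sharp}
\end{equation}
In particular, the lower bounds in Theorems~\ref{thm:first} and~\ref{thm:second} can be raised to $1 - \delta_l^2/4$ and $1 - \delta_m^2/4$.
\end{corollary}

\begin{proof}
As above, the event in \eqref{eqn:sharp} requires all runs to miss $\bx_{t,g}$, and by \eqref{eqn:range} it is empty if $\epsilon > M\gamma$.
This proves \eqref{eqn:sharp}.
For $\epsilon = \epsilon_2 \epsilon_3$, its right-hand side is in either case at most
\begin{equation}
\frac{M\gamma}{\epsilon}(1 - \beta_g)^N
= \frac{\gamma (1 - \beta_g)^N}{\epsilon_3} \cdot \frac{M}{\epsilon_2}
\leq \frac{\delta_m^2}{4},
\label{eqn:amgm}
\end{equation}
because $pq \leq (p+q)^2/4$ for real $p, q$.
Taking $N = 1$ and $\epsilon_3 = \epsilon_1$ gives the claim for $\delta_l$.
\qed
\end{proof}

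Suppose that $M\gamma > 0$ and $0 < \beta_g < 1$.
By \eqref{eqn:amgm}, at a fixed accuracy $\epsilon_m$ no choice of $\epsilon_2$ and $\epsilon_3$ makes $\delta_m$ decay faster than a constant times $(1 - \beta_g)^{N/2}$.
Corollary~\ref{cor:sharp} doubles this exponent.

\section{Analysis of an Example}
\label{sec:example}

The following example is not needed for the proofs above.
It shows that \eqref{eqn:sharp} is attained, and that the selection property of Section~\ref{subsec:max} cannot be dropped.

Let $\calX = [-u, v]$ with $u, v > 0$, so that $\gamma = u + v$, and let $f(x) = Mx$ with $M > 0$.
Take a zero-mean Gaussian process with kernel $k(x, x') = \exp(-(x - x')^2/2)$ and noise variance $\sigma_n^2$.
Given the single observation $(0, 0)$, its posterior mean and variance are
\[
\mu(x) = 0, \qquad \sigma^2(x) = 1 - \frac{e^{-x^2}}{1 + \sigma_n^2}.
\]
The GP-UCB criterion $a = -\mu + \alpha\sigma$, with $\alpha > 0$, is therefore a strictly increasing function of $|x|$.
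Gradient ascent with exact line search in $\calX$ returns $-u$ from every negative start and $v$ from every positive start.
Draw each start uniformly from $[-u, 0)$ with probability $\beta$, and uniformly from $(0, v]$ otherwise.

\paragraph{Tightness.}
If $u > v$, then $x_{t,g} = -u$ is the unique maximizer of $a$ and $\beta_g = \beta$.
The regret difference equals $M\gamma$ when all $N$ starts are positive, which has probability $(1 - \beta_g)^N$, and it is zero otherwise.
Thus \eqref{eqn:sharp} is an equality for every $\epsilon > 0$.
All values of $M, \gamma > 0$, $\beta_g \in [0, 1]$, and $N \geq 1$ occur in this way.

\paragraph{The selection property.}
Take $M = 1$, $\gamma = 2$, $\beta = 1/2$, $N = 5$, $\epsilon_2 = 4$, and $\epsilon_3 = 1/2$.
With either endpoint as $x_{t,g}$ we have $\beta_g = 1/2$, $\epsilon_m = 2$, and $\delta_m = 3/8$.
The conclusion of Theorem~\ref{thm:second} then says that the regret difference is below $2$ with probability at least $5/8$.
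If $u = v = 1$ and ties always went to the first run, this probability would be $1/2$.
If $u = 4/3$, $v = 2/3$, and the inferior endpoint $v$ were taken as $x_{t,g}$, it would be $1/32$.
So the theorem can hold neither for arbitrary tie-breaking nor for an arbitrary inexact global solution.

\section{Conclusion}

Both regret difference theorems of Kim and Choi follow from two facts: the difference never exceeds $M\gamma$, and it vanishes as soon as one run finds the global optimizer.
The same two facts give the best bound that can be stated in terms of $M$, $\gamma$, $\beta_g$, and $N$.
Any further improvement must use more information about the objective, the acquisition function, or the local method.

\end{document}
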